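\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\ub}{\bar u}
\newcommand{\one}{\mathbf 1}
\newcommand{\Pc}{P_{\mathrm{con}}}
\newcommand{\Pf}{P_{\mathrm{fad}}}
\newcommand{\Pris}{P_{\mathrm{ris}}}
\newcommand{\Pa}{P_{\mathrm{arb}}}

\begin{document}
\begin{frontmatter}

\title{Campaigning Without a Forecast: The Price of Ignorance in SIS and SIR Information Epidemics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The best way to spend a campaign budget on an information epidemic depends on rates which are rarely known in advance. We ask how much extra money replaces this knowledge. The setting is the homogeneously mixed Susceptible-Infected-Susceptible (SIS) or Susceptible-Infected-Recovered (SIR) model with bounded controls, quadratic cost and a deadline. We seek one open loop campaign which, in every scenario, does at least as well as the best campaign of budget $B$ designed for that scenario. Only the trend of the spreading rate is known. Its size, the recovery rate and the initial fraction of spreaders are unrestricted. Let $\Lambda$ be the cost of recruiting at full strength throughout, divided by $B$, and let $\Lambda\to\infty$ with the deadline, control bounds and cost weights fixed. In the SIS model the least cost of such a campaign, in units of $B$, is $\frac1\pi\ln\Lambda+O(1)$ for constant spreading rates, $(\frac1{2\pi}+\frac3{16})\ln\Lambda+O(1)$ for nonincreasing rates, $\Theta(\ln^2\Lambda)$ for nondecreasing rates and $\Theta(\sqrt\Lambda)$ for arbitrary rates. In the SIR model, with or without word-of-mouth incentives, it is $\frac1{2\pi}\ln\Lambda+O(1)$ for constant rates and $\frac14\ln\Lambda+O(1)$ for nonincreasing rates. The campaigns attaining these bounds are explicit. For nondecreasing rates in the SIR model no such campaign exists at any cost.
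\end{abstract}

\end{frontmatter}

\section{Introduction}

Advertising for an election or a product launch is often booked before anybody knows how much the public will talk about it. Yet the right timing depends on that talk. A message which spreads quickly should be seeded early, and one which is quickly forgotten should be pushed just before the deadline. Kandhway and Kuri \cite{KK} made this precise by posing optimal control problems for Susceptible-Infected-Susceptible (SIS) and Susceptible-Infected-Recovered (SIR) information epidemics, in which a time varying spreading rate $\beta(t)$ represents the interest of the population. They computed optimal campaigns for constant, rising, fading and fluctuating interest and found different shapes. They concluded that the profile should be determined before the campaign is chosen, and noted that such parameters are hard to estimate.

In this paper we ask whether money can take the place of the forecast. An informed campaigner knows all the parameters and spends a budget $B$ optimally. An uninformed campaigner knows at most the trend of the interest. She commits to one schedule in advance, and must do at least as well as her informed rival whatever the parameters turn out to be. We call the least multiple of $B$ that she needs the \emph{price of ignorance}.

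Let $\Lambda$ be the cost of recruiting at full strength throughout the campaign, divided by $B$. In the SIS model full strength always suffices, so the price is at most $\Lambda$. We show that for large $\Lambda$ it is far smaller, although the rates range over an unbounded set and no loss of performance is allowed. In the SIR model the trend decides whether the price is logarithmic or infinite.

\textbf{\emph{Related Work:}} Optimal campaigns with known parameters are studied in \cite{KK,KD,KKrumor,KKdegree}; the last three include budget constraints. Later work treats several advertising channels \cite{Eshghi} and promotions in the Bass model on networks \cite{FG}. The closest structural result is \cite[Theorem IV.2]{KKdegree}. For an epidemic without recovery, it gives conditions under which the optimal recruitment is nonincreasing and convex in time. Our Lemmas \ref{lem:SIS} and \ref{lem:SIR} are statements of this kind for epidemics with recovery, and they apply to controls which are not optimal. In these studies the campaign is tailored to the parameters. We are not aware of an earlier bound on the cost of matching all the tailored campaigns at once.

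Giving extra resources to an uninformed algorithm is a standard idea in competitive analysis \cite{ST}. He and Kempe \cite{HK} allow extra seeds in robust influence maximization, where the decision is a static seed set and the guarantee is approximate. Goel and Meyerson \cite{GM} use majorization to serve many objectives with one allocation. The simplest of our schedules, Lemma \ref{lem:cover}(a), comes from the same classical argument. The constant $1/(2\pi)$ comes from the fact that $t^{-1/2}$ has a constant autoconvolution, which is familiar from work on Sidon sets \cite{SS}. The logarithmic variable used for the SIS model makes it a convex-monotone system in the sense of \cite{RB}.

Chikina and Pegden \cite{CP} show that the SIR final size is monotone in the transmission rate when that rate does not increase. They also discuss the known mechanism by which an early small wave prevents a later large one. Theorem \ref{thm:SIRrise} applies this mechanism to recruitment.

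\textbf{\emph{Our contributions are as follows.}} Asymptotic statements refer to $\Lambda\to\infty$ with the deadline, control bounds and cost weights fixed.
\begin{enumerate}[(i)]
\item For constant and for fading interest, we determine the price of ignorance in both models up to an additive constant. The four prices are logarithmic in $\Lambda$, with four different coefficients.
\item For the SIS model, we show that the price has order $\ln^2\Lambda$ for rising interest and $\sqrt\Lambda$ for arbitrary interest.
\item For the SIR model with fading interest and recruitment as the only control, we give a schedule of cost $(1+\frac14\ln\Lambda)B$ for every $\Lambda\ge1$. No smaller bound in terms of $\Lambda$ alone is valid.
\item For the SIR model, we show that every campaign which recruits at all does worse than no campaign in some scenario with rising interest. The price for rising interest is infinite.
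\end{enumerate}

Sections \ref{sec:mSIS} and \ref{sec:mSIR} state the problem for the two models, and Sections \ref{sec:SIS} and \ref{sec:SIR} analyze them. Section \ref{sec:res} collects and discusses the results, and Section \ref{sec:con} concludes. The longer proofs are in the appendices.

\section{System Model and Problem Formulation: SIS Epidemic}
\label{sec:mSIS}

We use the model of \cite{KK}. The fractions $i(t)$ of infected and $s(t)=1-i(t)$ of susceptible individuals satisfy
\begin{equation}
\dot i=\beta(t)si-\gamma i+u(t)s,\qquad i(0)=i_0,\qquad 0\le t\le T. \label{eq:SIS}
\end{equation}
A \emph{campaign} is a measurable recruitment rate $u$ with values in $[0,\ub]$, where $\ub>0$. Its \emph{cost} is $\int_0^Tbu^2dt$, where $b>0$, and its \emph{reach} is $1-s(T)$. The objective in \cite{KK} is cost minus reach. Each optimal control found there therefore maximizes the reach among campaigns of no greater cost.

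A \emph{scenario} consists of a bounded measurable function $\beta\ge0$ and numbers $\gamma\ge0$ and $i_0\in[0,1)$. We consider four classes of scenarios, in which $\beta$ is \emph{constant}, \emph{fading} (nonincreasing), \emph{rising} (nondecreasing) or \emph{arbitrary}. The classes impose no other restriction.

\begin{definition}
\label{def:price}
Fix a budget $0<B\le b\ub^2T$ and a class of scenarios. A campaign is \emph{forecast-free} if, in every scenario of the class, its reach is at least the reach of every campaign of cost at most $B$. The \emph{price of ignorance} is the infimum of the costs of forecast-free campaigns, divided by $B$. It is $\infty$ if there are none.
\end{definition}

We denote the four prices by $\Pc$, $\Pf$, $\Pris$ and $\Pa$, and put
\[
\Lambda=b\ub^2T/B,\qquad L=\ln\Lambda,\qquad \delta=1/\Lambda .
\]
Changing the units of time and cost affects neither $\Lambda$ nor the prices. We therefore take $T=b=1$, so that $B=\ub^2\delta$. Asymptotic statements refer to $B\to0$. Implied constants, and the meaning of ``large $\Lambda$'', depend only on the control bounds and cost weights.

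Integrals without limits are over $[0,1]$, the norm $\|\cdot\|$ is that of $L^2[0,1]$, and $\check f(t)=f(1-t)$. We write $x=-\ln s$ and $X=x(1)$. Comparing reaches is the same as comparing values of $X$. By Gronwall's inequality, the reach is continuous under bounded $L^1$ approximation of $\beta$ and of the controls. In proving upper bounds we may thus assume that a fading $\beta$ is smooth.

\section{System Model and Problem Formulation: SIR Epidemic}
\label{sec:mSIR}

The second model of \cite{KK} has a recovered fraction $r=1-s-i$. A campaign now has a second component, the word-of-mouth incentive $u_2$, with values in $[0,\ub_2]$:
\begin{equation}
\dot s=-\big(\beta(t)+u_2(t)\big)si-u(t)s,\qquad \dot r=\gamma i,\qquad s(0)=1-i_0,\quad r(0)=0. \label{eq:SIR}
\end{equation}
The cost is $\int(u^2+cu_2^2)$ with $c>0$, and the reach is again $1-s(1)$. Scenarios, prices and $\Lambda$ are defined as before, and both campaigners may use both controls. We allow $\ub_2=0$, which leaves recruitment as the only control.

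\section{Analysis of the Controlled SIS Epidemic}
\label{sec:SIS}

\subsection{The Marginal Value of Recruitment}

Fix a scenario and a campaign $v$. Along the trajectory of $v$, define
\[
h=\frac\gamma s-\beta s,\qquad \phi(t)=\exp\Big(-\int_t^1h\Big).
\]
Equation (\ref{eq:SIS}) reads $\dot x=\beta(1-e^{-x})-\gamma(e^x-1)+u$. The right side is concave in $x$, and its slope along the trajectory of $v$ is $-h$. For any other campaign $u$ we get $\frac d{dt}(x_u-x_v)\le-h(x_u-x_v)+u-v$. Hence
\begin{equation}
X(v)-X(u)\ge\int\phi\,(v-u). \label{eq:compare}
\end{equation}
The function $\phi$ is the marginal value of recruitment. It depends on the unknown scenario, but its shape is restricted.

\begin{lem}
\label{lem:SIS}
Let $\beta$ be smooth and fading. Then:
\begin{enumerate}[(a)]
\item $\phi$ is convex;
\item $\dot h\ge0$ almost everywhere on $\{h<0\}$;
\item if $\beta$ is constant and $v$ is nondecreasing on $[\frac12,1]$, then $\dot h(t)\ge-2(t-\frac12)^{-2}$ for almost every $t>\frac12$.
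\end{enumerate}
\end{lem}

\begin{proof}
The function $h$ is Lipschitz. Almost everywhere,
\begin{equation}
\dot h=-(\gamma/s^2+\beta)\dot s-\dot\beta s,\qquad \dot s=i(\gamma-\beta s)-vs. \label{eq:h}
\end{equation}
Substitution gives (a):
\[
\frac{\ddot\phi}\phi=\dot h+h^2=\frac{(\gamma-\beta s)^2+\beta\gamma i^2}{s}+\Big(\frac\gamma s+\beta s\Big)v-\dot\beta s\ge0 .
\]
If $h<0$ then $\beta s>\gamma$, so $\dot s\le0$. This gives (b).

For (c) we may suppose that $\dot s(t)>0$. Put $Q(y)=(1-y)(\gamma-\beta y)-v(t)y$. This polynomial is convex and $Q(1)\le0<Q(s(t))=\dot s(t)$, so $Q>0$ on $[0,s(t)]$. It has a real zero, so its discriminant $Q'^2-2QQ''$ is nonnegative. Hence $\sqrt Q$ is concave on $[0,s(t)]$.

On $[\frac12,t]$ we have $\dot s\ge Q(s)$. In particular $s$ cannot descend to the value $s(t)$ from above, so $s\le s(t)$ on this interval. Bounding $\sqrt Q$ from below by its chord, and using $Q(0)=\gamma$, we obtain
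\[
t-\tfrac12\le\int_0^{s(t)}\frac{dy}{Q(y)}\le\frac{s(t)}{\sqrt{\gamma\,\dot s(t)}} .
\]
Thus $\gamma\dot s/s^2\le(t-\frac12)^{-2}$. Also $\dot s>0$ forces $\beta\le\gamma/s^2$. Now (c) follows from (\ref{eq:h}).
\end{proof}

\subsection{Three Schedules}

A \emph{weight} is a nonnegative continuous function on $[0,1]$. We say that $v$ \emph{covers} a weight $\phi$ if $\int\phi v\ge\int\phi u$ whenever $0\le u\le\ub$ and $\|u\|^2\le B$. A sum of covered weights is covered, and increasing $v$ preserves covering. We call a nonincreasing weight $\phi$ \emph{nearly log-convex} if some positive continuous log-convex function $\psi$ on $[0,\frac14]$ satisfies
\begin{equation}
\phi(t)\le\psi(t)\le(1+12t)\phi(t)+\phi(\tfrac14),\qquad 0\le t\le\tfrac14 . \label{eq:near}
\end{equation}
Define
\[
f_1(t)=\begin{cases}\ub,&t\le\delta,\\ \sqrt{\frac{B}{4t}},&t>\delta,\end{cases}\qquad
f_2(t)=\begin{cases}\ub,&t\le4\delta,\\ \sqrt{\frac{3B}{16t}},&t>4\delta,\end{cases}\qquad
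f_3(t)=\begin{cases}\ub,&t\le4\delta,\\ \sqrt{\frac{B}{2\pi t}}+46\sqrt B,&4\delta<t<\frac12,\\ 0,&t\ge\frac12.\end{cases}
\]
We use $f_1$ for all $\Lambda\ge1$, and $f_2,f_3$ for large $\Lambda$. All three are then nonincreasing with values in $[0,\ub]$, and
\begin{equation}
\frac{\|f_1\|^2}B=1+\frac L4,\qquad \frac{\|f_2\|^2}B=\frac{3L}{16}+O(1),\qquad \frac{\|f_3\|^2}B=\frac L{2\pi}+O(1). \label{eq:costs}
\end{equation}

\begin{lem}
\label{lem:cover}
(a) The schedule $f_1$ covers every nonincreasing weight. (b) For large $\Lambda$, $f_2$ covers every convex nonincreasing weight which vanishes at $1$. (c) For large $\Lambda$, $f_3$ covers every nearly log-convex weight.
\end{lem}

\begin{proof}
See \ref{app:cover}.
\end{proof}

\subsection{The Price for Constant and Fading Interest}

\begin{thm}
\label{thm:SISlog}
In the SIS model, as $\Lambda\to\infty$,
\[
\Pc=\frac1\pi\ln\Lambda+O(1),\qquad \Pf=\Big(\frac1{2\pi}+\frac3{16}\Big)\ln\Lambda+O(1).
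\]
Moreover, $\Pf\le2+\frac12\ln\Lambda$ for every $\Lambda\ge1$.
\end{thm}

\begin{proof}
The lower bounds are proved in \ref{app:lower}. By (\ref{eq:compare}), a campaign is forecast-free if it covers its own marginal value $\phi$ in every scenario. Let $t_*$ minimize the convex function $\phi$, and put
\[
\phi_\downarrow(t)=\phi(\min\{t,t_*\}),\qquad \phi_\uparrow(t)=\phi(\max\{t,t_*\}).
\]
Their logarithmic derivatives are $\min\{h,0\}$ and $\max\{h,0\}$. By Lemma \ref{lem:SIS}(b), $\phi_\downarrow$ is log-convex, so it satisfies (\ref{eq:near}) with $\psi=\phi_\downarrow$. The difference $\phi-\phi_\downarrow$ is convex and nondecreasing, and it vanishes at $0$. By Lemma \ref{lem:cover}, the campaigns $\max\{f_1,\check f_1\}$ and, for large $\Lambda$, $\max\{f_3,\check f_2\}$ are forecast-free for fading interest. Their costs are bounded by (\ref{eq:costs}).

For constant interest take $v=f_3+\check f_3$. The summands are never both positive, and $v$ is nondecreasing on $[\frac12,1]$. By Lemma \ref{lem:SIS}(c), $\psi(t)=\check\phi_\uparrow(t)/(1-2t)^2$ is log-convex on $[0,\frac14]$. There $(1-2t)^{-2}\le1+12t$, so $\check\phi_\uparrow$ is nearly log-convex. Since $\phi=\max\{\phi_\downarrow,\phi_\uparrow\}$, every campaign $u$ of cost at most $B$ satisfies
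\[
\int\phi v\ge\int\phi_\downarrow f_3+\int\phi_\uparrow\check f_3\ge\int(\phi_\downarrow+\phi_\uparrow)u\ge\int\phi u .
\]
Thus $v$ is forecast-free. Its cost is $2\|f_3\|^2$.
\end{proof}

\subsection{The Price for Rising and Arbitrary Interest}

When interest can rise, $\phi$ need not be convex. It can have a sharp peak at the moment the message becomes viral. Saturation of the epidemic limits how sharp such a peak can be if it is still to matter at the deadline, and this limit determines the price.

\begin{thm}
\label{thm:SISrise}
In the SIS model, as $\Lambda\to\infty$, $\Pris=\Theta(\ln^2\Lambda)$ and $\Pa=\Theta(\sqrt\Lambda)$.
\end{thm}

\begin{proof}
See \ref{app:rise}, where the campaigns are given in (\ref{eq:window}).
\end{proof}

\section{Analysis of the Controlled SIR Epidemic}
\label{sec:SIR}

\subsection{The Marginal Value of Recruitment}

In the variables $(x,r)$, system (\ref{eq:SIR}) becomes
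\begin{equation}
\dot x=(\beta+u_2)i+u,\qquad \dot r=\gamma i,\qquad i=1-e^{-x}-r. \label{eq:xr}
\end{equation}
Take $u_2=0$. Let $\phi(t)$ and $-q(t)$ be the derivatives of $X$ with respect to $x(t)$ and $r(t)$. They solve the adjoint equations
\begin{equation}
\dot\phi=-sg,\qquad \dot q=-g,\qquad g=\beta\phi-\gamma q,\qquad \phi(1)=1,\quad q(1)=0. \label{eq:adj}
\end{equation}
Let $\phi_\alpha$ correspond to the recruitment $(1-\alpha)u+\alpha v$. Integrating the first variation over $\alpha$ gives
\begin{equation}
X(v,0)-X(u,0)=\int_0^1\!\!\int_0^1\phi_\alpha(t)\big(v(t)-u(t)\big)\,dt\,d\alpha . \label{eq:var}
\end{equation}

\begin{lem}
\label{lem:SIR}
Let $\beta$ be smooth and fading. For every recruitment $u$:
\begin{enumerate}[(a)]
\item $\phi$ is nonincreasing, and $\phi i\le1\le\phi$;
\item $X(u,u_2)\le X(u,0)+\int u_2$ for every $u_2$;
\item if $\beta$ is constant and $u$ is nonincreasing, then $\phi$ is nearly log-convex.
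\end{enumerate}
\end{lem}

\begin{proof}
(a) We have $\dot g=\dot\beta\phi+(\gamma-\beta s)g$ and $g(1)=\beta(1)\ge0$. In reversed time, $(\phi,g)$ solves a linear system with nonnegative off-diagonal coefficients $s$ and $-\dot\beta$. Hence $\phi,g\ge0$. It follows that $\phi$ is nonincreasing, $\phi\ge1$ and $q\ge0$. Next, $\frac d{dt}(\phi-sq)=-\dot sq\ge0$, so $\phi-sq\le1$. Therefore
\[
\frac d{dt}(\phi i+r)=\gamma i\,(1-\phi+sq)+us\phi\ge0,
\]
and $\phi i\le i(1)+r(1)\le1$. This argument applies to a trajectory started at any time and from any state with $s>0$.

(b) We may assume that the controls are continuous. Let $X_\tau$ be the value of $X$ when $u_2$ is switched off at time $\tau$. Then $dX_\tau/d\tau=\phi(\tau)i(\tau)u_2(\tau)$, where $\phi$ belongs to the continuation on $[\tau,1]$ without word-of-mouth. By (a), this derivative is at most $u_2(\tau)$. Integrate over $\tau$.

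(c) If $\beta=0$ then $\phi=1$. Otherwise $g>0$, and $\frac d{dt}\ln(sg)=\gamma-\beta+\beta r-u$ is nondecreasing. So $sg$ is log-convex. Sums and integrals of log-convex functions are log-convex, and hence so is
\[
\psi(t)=\phi(\tfrac14)+\int_0^{1/4}(sg)(t+y)\,dy=\phi(t)+\phi(\tfrac14)-\phi(t+\tfrac14).
\]
This function satisfies (\ref{eq:near}).
\end{proof}

\subsection{The Price for Constant and Fading Interest}

\begin{thm}
\label{thm:SIRlog}
In the SIR model, for any fixed $\ub_2\ge0$ and $c>0$, as $\Lambda\to\infty$,
\[
\Pc=\frac1{2\pi}\ln\Lambda+O(1),\qquad \Pf=\frac14\ln\Lambda+O(1).
\]
If $\ub_2=0$, then $\Pf\le1+\frac14\ln\Lambda$ for every $\Lambda\ge1$, and $\Pf$ tends to this bound as $\ub\to0$ with $\Lambda$ fixed.
\end{thm}

\begin{proof}
Let $(u,u_2)$ cost at most $B$. For fading interest, (\ref{eq:var}) and Lemmas \ref{lem:SIR}(a) and \ref{lem:cover}(a) give $X(u,0)\le X(f_1,0)$. This proves the upper bound for $\ub_2=0$.

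For constant interest, let $u^*$ be the nonincreasing rearrangement of $u$. It has the same cost as $u$, and $\int\phi u^*\ge\int\phi u$ for every nonincreasing weight $\phi$. Hence $X(u,0)\le X(u^*,0)$. Every control on the segment from $u^*$ to $f_3$ is nonincreasing. Lemmas \ref{lem:SIR}(c) and \ref{lem:cover}(c) therefore give $X(u^*,0)\le X(f_3,0)$.

By Lemma \ref{lem:SIR}(b), word-of-mouth raises $X$ by at most $\int u_2\le\sqrt{B/c}$. To make up for it, add $2\sqrt{B/c}\,\one_{[1/2,1]}$ to $f_1$ or $f_3$. The result is a campaign for large $\Lambda$, and the cost grows by $O(B)$. Since $\phi_\alpha\ge1$, the addition raises $X$ by at least $\sqrt{B/c}$. The upper bounds follow from (\ref{eq:costs}).

The lower bounds and the limit $\ub\to0$ are proved in \ref{app:lower}.
\end{proof}

\subsection{Nonexistence for Rising Interest}

\begin{thm}
\label{thm:SIRrise}
In the SIR model, let $(v,v_2)$ be a campaign with $\int v>0$. In some rising scenario its reach is strictly smaller than the reach with no control. Moreover, $\Pris=\Pa=\infty$ for every budget.
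\end{thm}

\begin{proof}
Choose $0<\tau<\tau'<1$ with $a=\int_0^\tau v>0$, and put $M=4(4+\ub+\ub_2)$. Let $\beta=2\gamma$ before $\tau'$ and $\beta=M\gamma$ afterwards, with $\gamma$ large. By continuity we can choose $i_0\in(0,0.1]$, depending on $\gamma$, so that the uncontrolled epidemic has $s(\tau')=0.9$.

Without control, (\ref{eq:xr}) gives $2r(\tau')\le\ln(10/9)$, so $i(\tau')>0.04$. After time $\tau'$, the function $y=r-r(\tau')$ satisfies
\[
\dot y=\gamma\big[i(\tau')+0.9(1-e^{-My})-y\big].
\]
By concavity, $0.9(1-e^{-My})\ge y$ on $[0,\frac34]$. For large $\gamma$ we get $y(1)\ge\frac34$, and so $X\ge3M/4$.

Under $(v,v_2)$ we have $x\ge a+2r$ on $[\tau,\tau']$. Also $1-r\ge e^{-2r}$ for $0\le r\le\frac12$. Hence $\dot r\ge\gamma(1-e^{-a})/e$ on $[\tau,\tau']$ as long as $r\le\frac12$. For large $\gamma$ we get $r(\tau')\ge\frac12$, and so
\[
X\le x(0)+\ub+\ub_2+2r(\tau')+M\big(1-r(\tau')\big)\le3+\ub+\ub_2+M/2<3M/4 .
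\]
This proves the first claim. A campaign with $\int v=0$ reaches nobody when $i_0=0$, so it is not forecast-free either.
\end{proof}

\section{Results}
\label{sec:res}

Table \ref{tab} collects the eight prices.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|cccc}
 & Constant & Fading & Rising & Arbitrary\\ \hline
SIS & $\frac1\pi\ln\Lambda+O(1)$ & $(\frac1{2\pi}+\frac3{16})\ln\Lambda+O(1)$ & $\Theta(\ln^2\Lambda)$ & $\Theta(\sqrt\Lambda)$\\
SIR & $\frac1{2\pi}\ln\Lambda+O(1)$ & $\frac14\ln\Lambda+O(1)$ & $\infty$ & $\infty$
\end{tabular}
\caption{The price of ignorance as $\Lambda\to\infty$, with the deadline, control bounds and cost weights fixed.}
\label{tab}
\end{table}

\begin{enumerate}[(i)]
\item For constant or fading interest, the SIR campaign starts at full strength and then decays like $t^{-1/2}$. The SIS campaign adds a similar surge before the deadline. The coefficients $\frac14$, $\frac3{16}$ and $\frac1{2\pi}$ arise when the hardest marginal values to cover are steps, ramps and exponentials, respectively.

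\item The bound $1+\frac14\ln\Lambda$ is useful at ordinary budgets. Take $T=5$ and $\ub=0.06$ as in \cite{KK}, and let $B$ be the cost of the constant control $\ub/2$ used there. Then $\Lambda=4$. The schedule $f_1$ recruits at rate $0.06$ until $t=1.25$ and at rate $0.03\sqrt{1.25/t}$ afterwards. It costs less than $1.35B$. In the SIR model with recruitment only, it does at least as well as the optimal campaign of budget $B$ for every fading $\beta$, every $\gamma$ and every $i_0$.

\item Constant recruitment is a poor substitute for a forecast. Equation (\ref{eq:early}) with $\tau=3\delta$ shows that a forecast-free campaign with constant recruitment must use a rate of order $\ub$. It thus costs order $\Lambda B$ in both models, even for constant interest.

\item The lower bounds use rates which grow with $\Lambda$ or tend to infinity. A campaigner who knows bounds on the rates may pay less, and all our upper bounds remain valid for her. We have not optimized the additive constants in the asymptotic results.
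\end{enumerate}

\section{Conclusion}
\label{sec:con}

We have measured a forecast by the extra budget which an open loop campaign needs in order to do without it. For constant or fading interest, a logarithmic factor is necessary and sufficient in both models, and we have found its coefficient. For rising interest the models differ. Money still replaces the forecast in the SIS model, but in the SIR model no amount does, because early recruits can recover before the interest peaks and then block the main wave. The constants in Theorem \ref{thm:SISrise} remain open, as does the price for a campaigner who observes the epidemic and adjusts her controls as it unfolds.

\appendix

\section{Proof of Lemma \ref{lem:cover} (The Three Schedules)}
\label{app:cover}

Let $0\le u\le\ub$ and $\|u\|^2\le B$. A nonincreasing weight $\phi$ is a nonnegative mixture of indicators $\one_{[0,\tau]}$. Hence, for integrable $f$ and $p$,
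\begin{equation}
\int_0^\tau f\ge\int_0^\tau p\ \text{ for all }\tau\in[0,1]\quad\Longrightarrow\quad\int\phi f\ge\int\phi p. \label{eq:major}
\end{equation}

(a) By the Cauchy--Schwarz inequality, $\int_0^\tau u\le\min\{\ub\tau,\sqrt{B\tau}\}=\int_0^\tau f_1$. Apply (\ref{eq:major}).

(b) The weight is a nonnegative mixture of ramps $(\tau-t)_+$ with $\tau\le1$. If $\tau\le4\delta$, then $f_2\ge u$ on the support of the ramp. For $\tau\ge4\delta$ put
\[
D(\tau)=\int(\tau-t)_+f_2(t)\,dt-\sqrt{B\tau^3/3}.
\]
Then $D''=0$, $D(4\delta)=8(1-1/\sqrt3)\ub\delta^2$ and $D'(4\delta)=(4-\sqrt3)\ub\delta$. So $D\ge0$. Finally, $\int(\tau-t)_+u(t)\,dt\le\sqrt{B\tau^3/3}$ by Cauchy--Schwarz.

(c) Take $\psi$ from (\ref{eq:near}). For $t\ge0$, let $\chi(t)$ be the minimum of $\psi$ on $[0,\min\{t,\frac14\}]$. Then $\chi$ is log-convex on $[0,\infty)$, and $\chi\ge\phi$ on $[0,1]$. Put $N=\int_{2\delta}^{1/2}\phi$. For $4\delta\le t\le\frac14$ we have $t\phi(t)\le2N$. In particular $\phi(\frac14)\le8N$, and (\ref{eq:near}) gives
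\begin{equation}
\chi\le\phi\,\one_{[0,1/4]}+40N\qquad\text{on }[4\delta,\infty). \label{eq:chi}
\end{equation}
Write $F(y)=\chi(4\delta+y)$. Log-convexity gives $F(y)F(y')\ge F(\frac{y+y'}2)^2$. Since $\int_0^a(y(a-y))^{-1/2}dy=\pi$ for every $a>0$,
\[
\Big(\int_0^2\frac{F(y)}{\sqrt y}\,dy\Big)^2\ge\iint_{\substack{y,y'>0\\ y+y'\le2}}\frac{F(\frac{y+y'}2)^2}{\sqrt{yy'}}\,dy\,dy'=2\pi\int_0^1F^2 .
\]
Combining this with Cauchy--Schwarz and (\ref{eq:chi}), and noting that $80/\sqrt\pi<46$, we get
\[
\int_{4\delta}^1\phi u\le\sqrt B\,\|F\|\le\sqrt B\Big(\int_{4\delta}^{1/4}\frac{\phi(t)\,dt}{\sqrt{2\pi(t-4\delta)}}+46N\Big).
\]
Therefore $\int\phi u\le\int\phi p$, where
\[
p(t)=u(t)\one_{[0,4\delta]}+\sqrt{\frac B{2\pi(t-4\delta)}}\,\one_{(4\delta,1/2)}+46\sqrt B\,\one_{(2\delta,1/2)} .
\]
It remains to check the hypothesis of (\ref{eq:major}) for $f_3$ and $p$. It is clear for $\tau\le2\delta$. For $2\delta\le\tau\le4\delta$,
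\[
\int_0^\tau(f_3-p)\ge\ub\tau-\sqrt{B\tau}-92\delta\sqrt B\ge\big(2-\sqrt2-92\sqrt\delta\big)\ub\delta .
\]
For $4\delta\le\tau\le\frac12$,
\[
\int_0^\tau(f_3-p)\ge2\ub\delta-92\delta\sqrt B+\sqrt{2B/\pi}\,\big(\sqrt\tau-\sqrt{4\delta}-\sqrt{\tau-4\delta}\big)\ge\big(2-\sqrt{8/\pi}-92\sqrt\delta\big)\ub\delta .
\]
Both bounds are positive for large $\Lambda$, and both functions vanish after time $\frac12$. \qed

\section{Proof of the Lower Bounds in Theorems \ref{thm:SISlog} and \ref{thm:SIRlog}}
\label{app:lower}

Let $(v,v_2)$ be forecast-free, with $v_2=0$ in the SIS model. All the claimed coefficients are less than $1$, so we may assume that the cost is at most $BL$. Then $\eta=\sqrt B+\int(v+v_2)$ is $O(\sqrt{BL})$, and $\eta L=O(1)$.

We use three kernels on $[0,\infty)$:
\[
k_1(y)=\one_{[0,1]}(y),\qquad k_2(y)=(1-y)_+,\qquad k_3(y)=e^{-y}.
\]
Put $n_j=(\int_0^\infty k_j^2)^{1/2}$, $\mu_j=\int_0^\infty k_j(y)y^{-1/2}dy$ and $\kappa_j=n_j^2/\mu_j^2$. For $j=1,2,3$ we find
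\[
n_j^2=1,\ \tfrac13,\ \tfrac12;\qquad \mu_j=2,\ \tfrac43,\ \sqrt\pi;\qquad \kappa_j=\tfrac14,\ \tfrac3{16},\ \tfrac1{2\pi}.
\]
For $3\delta\le\tau<1$, the function $u_\tau(t)=\sqrt{B/\tau}\,k_j(t/\tau)/n_j$ is a campaign of cost at most $B$. It satisfies $\int k_j(t/\tau)u_\tau(t)\,dt\ge(1-\tau)n_j\sqrt{B\tau}$. We claim that
\begin{equation}
\int\big[k_j(t/\tau)+2(B\tau)^{1/4}\big]\tilde v(t)\,dt\ge(1-\eta-\tau)\,n_j\sqrt{B\tau} \label{eq:test}
\end{equation}
in each of the following four cases.

\emph{Case 1: either model, constant interest, $j=3$, $\tilde v=v$.} Take $\beta=1/\tau$ and $\gamma=i_0=0$. Under a campaign $(u,u_2)$, the ratio $z=i/s$ satisfies $\dot z=(\beta+u+u_2)z+u$. Solving this linear equation and comparing $(v,v_2)$ with $(u_\tau,0)$, we get
\begin{equation}
\int e^{-t/\tau}v(t)\,dt\ge e^{-\int(v+v_2)}\int e^{-t/\tau}u_\tau(t)\,dt. \label{eq:early}
\end{equation}
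This holds whatever the cost of $(v,v_2)$, and it implies (\ref{eq:test}).

\emph{Case 2: SIS, constant interest, $j=3$, $\tilde v=\check v$.} Take $\gamma=1/\tau$ and $\beta=i_0=0$. Under a campaign $u$,
\[
i(1)=\int e^{-(1-t)/\tau}u(t)\,e^{-\int_t^1u}\,dt .
\]
Compare $v$ with $\check u_\tau$, and use $\int u_\tau\le\sqrt B\le\eta$.

\emph{Case 3: SIS, fading interest, $j=2$, $\tilde v=\check v$.} Take $i_0=\frac12$ and $\gamma>0$. Let $\beta=M$ before time $1-\tau$ and $\beta=0$ afterwards. For $M\ge2\gamma$ we have $s\le\frac12$ and $\dot s\le\gamma-Ms/2$ on $[0,1-\tau]$. Thus $s(1-\tau)\to0$ as $M\to\infty$. Under a campaign $u$, it follows that
\[
s(1)\to\gamma\int_{1-\tau}^1e^{-\int_t^1(\gamma+u)}\,dt .
\]
Compare $v$ with $\check u_\tau$, divide by $\gamma$, and let $\gamma\to0$. This gives
\[
\int_{1-\tau}^1\big(1-e^{-\int_t^1v}\big)dt\ge\int_{1-\tau}^1\big(1-e^{-\int_t^1\check u_\tau}\big)dt .
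\]
Now use $ye^{-y}\le1-e^{-y}\le y$ and exchange the order of integration.

\emph{Case 4: SIR, fading interest, $j=1$, $\tilde v=v$.} Here $u_\tau$ is a campaign for all $\tau\in[\delta,1]$. Take $i_0=0$, with $\beta=\gamma$ up to time $\tau$ and $\beta=0$ afterwards. We will let $\gamma\to\infty$. By (\ref{eq:xr}), under $(v,v_2)$,
\[
x(t)=\int_0^tv+\int_0^tv_2i+r(\min\{t,\tau\}),\qquad \int v_2i\le\ub_2/\gamma .
\]
The function $H(y)=-\ln(1-y)-y$ is convex and increasing on $[0,1)$. Since $s\le1-r$, we have $H(r_v(\tau))\le\int_0^\tau v+\ub_2/\gamma$.

Now consider $(u_\tau,0)$. Fix $t'<\tau$ and put $a=\int_0^{t'}u_\tau$. On $[t',\tau]$ we have $\dot r\ge\gamma(1-r-e^{-a-r})$, and the bracket is positive when $H(r)<a$. Letting $\gamma\to\infty$ and then $t'\to\tau$ gives $\liminf r_{u_\tau}(\tau)\ge y_\tau$, where $H(y_\tau)=\sqrt{B\tau}$. Comparing the two values of $X$, we obtain $\liminf r_v(\tau)\ge y_\tau-\int v$.

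Since $H(y)\ge y^2/2$, we have $H'(y_\tau)=y_\tau/(1-y_\tau)\le2(B\tau)^{1/4}$ for small $B$. The tangent to $H$ at $y_\tau$ now gives
\begin{equation}
\int_0^\tau v\ge\sqrt{B\tau}-2(B\tau)^{1/4}\int v,\qquad \delta\le\tau\le1. \label{eq:step}
\end{equation}
This too holds whatever the cost, and it implies (\ref{eq:test}).

\emph{Averaging over $\tau$.} Define
\[
\omega_j(t)=\frac{\sqrt{\kappa_j}}{\mu_j}\int_{3\delta}^1\big[k_j(t/\tau)+2(B\tau)^{1/4}\big]\tau^{-3/2}\,d\tau .
\]
We have $\int_0^\infty k_j(t/\tau)\tau^{-3/2}d\tau=\mu_j/\sqrt t$, $k_j\le1$ and $B/\delta=\ub^2$. Hence
\[
0\le\omega_j(t)\le\min\Big\{\sqrt{\kappa_j/t},\ \delta^{-1/2}\Big\}+O(1).
\]
It follows that $\|\omega_j\|^2\le\kappa_jL+O(1)$ and $\int\omega_j\check\omega_l=O(1)$ for all $j,l$. Integrating (\ref{eq:test}) gives $\int\omega_j\tilde v\ge\sqrt B\,(\kappa_jL-O(1))$.

In the SIS model take $\Omega=\omega_3+\check\omega_3$ for constant interest and $\Omega=\omega_3+\check\omega_2$ for fading interest; recall that constant scenarios are fading. In the SIR model take $\Omega=\omega_3$ and $\Omega=\omega_1$, respectively. Let $\kappa$ be the sum of the corresponding $\kappa_j$. Then
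\[
\frac{\|v\|^2}B\ge\frac2{\sqrt B}\int\Omega v-\|\Omega\|^2\ge\kappa L-O(1),
\]
which gives the four lower bounds.

\emph{The limit $\ub\to0$.} The schedule $f_1$ is a mixture of the indicators $\one_{[0,\tau]}$, $\delta\le\tau\le1$, with total mass $\ub$. For these $\tau$ we have $\int_0^\tau f_1=\sqrt{B\tau}$. So (\ref{eq:step}) gives $\int f_1v\ge\|f_1\|^2-2B^{1/4}\ub^2$. Using $\|v\|^2\ge2\int f_1v-\|f_1\|^2$, we get $\Pf\ge1+L/4-4\Lambda B^{1/4}$. The last term tends to $0$ as $\ub\to0$ with $\Lambda$ fixed. \qed

\section{Proof of Theorem \ref{thm:SISrise} (SIS Model with Rising or Arbitrary Interest)}
\label{app:rise}

Throughout, $\Lambda$ is large. Under a campaign $u$, the ratio $z=i/s$ satisfies
\begin{equation}
\dot z=(\beta-\gamma+u-\gamma z)z+u. \label{eq:z}
\end{equation}

\subsection*{Upper bounds}

Put $W(t)=(1-t)/(6L)$ for rising interest and $W(t)=B^{1/3}(1-t)^{4/3}$ for arbitrary interest. Define
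\begin{equation}
w(t)=\min\{t/2,\,W(t)\},\qquad v(t)=\min\Big\{\ub,\sqrt{80B/w(t)}\Big\}. \label{eq:window}
\end{equation}
Then $\|v\|^2/B\le\int\min\{\Lambda,160/t\}\,dt+\int\min\{\Lambda,80/W(t)\}\,dt$. This is $O(L^2)$ in the first case and $O(\sqrt\Lambda)$ in the second. We show that $v$ is forecast-free.

Fix a scenario and a campaign $u$ of cost at most $B$. All state variables below belong to $v$. Let $E=\{u\le v/2\}$ and $S=\int_E\phi v$. On $\{u>v\}$ we have $v<\ub$ and $u\le u^2/v$. Hence
\[
\int\phi(v-u)\ge\frac S2-B\sup_{t:\,v(t)<\ub}\frac{\phi(t)}{v(t)} .
\]
Fix $t$ with $v(t)<\ub$, and write $v_0=v(t)$, $w_0=w(t)$ and $\rho=1-t$. Then $v_0^2w_0=80B$. By (\ref{eq:compare}) it suffices to prove
\begin{equation}
S\ge2B\phi(t)/v_0. \label{eq:goal}
\end{equation}

We use two facts. First, since $\|u\|^2\le B$, a set on which $v\ge a>0$ has measure at most $4B/a^2$ outside $E$. Second, the function $\Psi=\phi i$ is positive on $(0,1]$ and nondecreasing, because
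\begin{equation}
\dot\Psi/\Psi=\gamma z+v/z\ge\gamma z\ge\gamma i. \label{eq:Psi}
\end{equation}

The window $[t-w_0,t+w_0]$ lies in $[0,1]$. Since $w$ is $\frac12$-Lipschitz, $v\ge v_0/2$ on the window. By the first fact, $E$ meets each half of the window in measure at least $w_0/2$. Suppose that $\phi\ge\phi(t)/10$ on one of the halves. Then $S\ge\phi(t)v_0w_0/40$, which is (\ref{eq:goal}). We call such a half \emph{good}.

\emph{Slow recovery: $\gamma w_0\le1$.} If $i(t)\ge\frac1{10}$, the right half is good, since $\phi\ge\Psi\ge\Psi(t)$ there. If $i(t)<\frac1{10}$, then $\dot i\ge-\gamma i$ gives $i\le e/10<\frac12$ on the left half. There $h\le2\gamma$, so $\phi\ge e^{-2}\phi(t)$ and the left half is good.

\emph{Fast recovery: $\gamma w_0>1$.} Since $v_0w_0=\sqrt{80Bw_0}\le1$, we have $v_0<\gamma$. So $\dot i\ge v_0/2-2\gamma i$ on the window, which gives
\begin{equation}
\gamma i\ge v_0/8\qquad\text{on }[t,t+w_0]. \label{eq:floor}
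\end{equation}
Put $v_*=\sqrt{80B/W(t)}\le v_0$. Since $W$ decreases, $v\ge v_*$ on $[t,1]$. By the first fact, $E$ meets $I=[t+\rho/2,1]$ in measure at least $\rho/2-W(t)/20\ge\rho/4$.

By (\ref{eq:Psi}), $-\frac d{dt}(1/\Psi)\ge\gamma/\phi$, so $\int_I\gamma/\phi\le1/\Psi(t+\rho/2)$. Let $Y=\Psi(t+\rho/2)/\Psi(t)\ge1$. Cauchy--Schwarz and (\ref{eq:floor}) give
\[
S\ge v_*\frac{|E\cap I|^2}{\int_I1/\phi}\ge\frac{v_*\rho^2}{16}\,\gamma\,\Psi(t+\rho/2)\ge\frac{Yv_*v_0\rho^2\phi(t)}{128}.
\]
Thus (\ref{eq:goal}) holds if
\begin{equation}
Yv_*^3\rho^2\ge256B. \label{eq:goal2}
\end{equation}
For arbitrary interest, $v_*^3\rho^2=80^{3/2}B$, so (\ref{eq:goal2}) holds.

For rising interest, suppose first that $\beta\le\gamma+1/w_0$ on $[t,t+w_0]$. Then $h\ge-1/w_0$ there, and the right half is good. Otherwise $\beta-\gamma>1/w_0$ on all of $[t+w_0,1]$. Put $Z(\sigma)=\exp\int_t^\sigma\gamma z$. By (\ref{eq:z}), $\ddot Z\ge(\beta-\gamma)\dot Z$. By (\ref{eq:floor}), $\dot Z(t+w_0)\ge v_0/8$. Using (\ref{eq:Psi}) and $\rho/w_0\ge6L$, we obtain
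\[
Y\ge Z(t+\rho/2)\ge\frac{v_0w_0}8\big(e^{\rho/(2w_0)-1}-1\big)\ge\frac{v_0w_0}8\Big(\frac{\Lambda^3}e-1\Big).
\]
Since $v_0<\ub$, we have $v_0w_0\ge\ub\delta$ and $\rho\ge w_0\ge\delta$. Also $v_*^3\rho^2\ge B\sqrt{B\rho}\ge B\ub\delta$. So the left side of (\ref{eq:goal2}) is at least $B\ub^2\delta^2(\Lambda^3/e-1)/8$, which exceeds $256B$ for large $\Lambda$.

\subsection*{Lower bounds}

Let $v$ be any forecast-free campaign. Choose numbers $w\ge\delta$ and $\tau,\tau'\in[0,1]$ with $\tau+w\le\tau'$. Consider the scenario with $i_0=0$, $\gamma=1/w$, and
\[
\beta=0\text{ on }[0,\tau),\qquad \beta=2\gamma\text{ on }[\tau,\tau'],\qquad \beta=\gamma\text{ on }(\tau',1].
\]
It is rising when $\tau'=1$. Put $\rho=1-\tau$, $G=e^{(\tau'-\tau)/w}$ and $c_0=\frac14\exp(-\ub-\ub e^{\ub})$. Assume that
\begin{equation}
G\rho\sqrt{B/w}\le\ub,\qquad \ub(1-\tau')/G\le c_0\sqrt{Bw}. \label{eq:cond}
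\end{equation}
By (\ref{eq:z}), under any campaign $u$,
\[
z(\sigma)=\int_0^\sigma u(t)\exp\Big(\int_t^\sigma(\beta-\gamma+u-\gamma z)\Big)dt .
\]
For $v$, this and (\ref{eq:cond}) give
\[
z(1)\le e^{\ub}G\Big(\int e^{-|t-\tau|/w}v(t)\,dt+c_0\sqrt{Bw}\Big).
\]
The campaign $u=\sqrt{B/w}\,\one_{[\tau,\tau+w]}$ costs $B$. Under it, $z$ vanishes before $\tau$ and never exceeds $e^{\ub}G\sqrt{Bw}$. Hence $\int\gamma z\le\ub e^{\ub}$ by (\ref{eq:cond}), and $z(1)\ge\frac12\exp(-\ub e^{\ub})\,G\sqrt{Bw}$. Comparing the two bounds gives $\int e^{-|t-\tau|/w}v(t)\,dt\ge c_0\sqrt{Bw}$. By Cauchy--Schwarz,
\begin{equation}
\int e^{-|t-\tau|/w}v(t)^2\,dt\ge c_0^2B/2. \label{eq:local}
\end{equation}

\emph{Rising interest.} Put $\ell=L/4$. For $\Lambda^{-1/2}\le\rho\le1$ take $w=\rho/\ell\ge\delta$ and $\tau'=1$. Then $G=\Lambda^{1/4}$ and $G\rho\sqrt{B/w}=\ub\Lambda^{-1/4}\sqrt{\ell\rho}$, so (\ref{eq:cond}) holds. Integrate (\ref{eq:local}) against $\ell\,d\rho/\rho$. The right side becomes $c_0^2BL^2/16$. On the left, $v(t)^2$ is multiplied by
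\[
\int_{\Lambda^{-1/2}}^1\ell\,e^{-\ell\,|(1-t)/\rho-1|}\,\frac{d\rho}\rho\le4+\frac{\ell L}2e^{-\ell/2}=O(1).
\]
Here the two terms bound the parts where $(1-t)/\rho\ge\frac12$ and $(1-t)/\rho<\frac12$. Thus $\|v\|^2/B$ is at least a constant multiple of $L^2$.

\emph{Arbitrary interest.} Put $D=\sqrt{c_0\delta}$. For $D/2\le\rho\le D$ take $w=\delta$ and $\tau'=\tau+\delta\ln(1/D)$, which lies in $[\tau+w,1]$ for large $\Lambda$. Then $G=1/D$, and (\ref{eq:cond}) holds. Integrating (\ref{eq:local}) over $\rho$ gives $2\delta\|v\|^2\ge c_0^2BD/4$. Hence $\|v\|^2/B\ge c_0^{5/2}\sqrt\Lambda/8$. \qed

\end{document}
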